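\documentclass{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\Gamma_H}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Risk}{\mathcal{E}_h}
\newcommand{\tf}{\widetilde{t}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{Spatial Priors from Temporal Filters: Emulation and Saturation for Learned Regularizers in Electrocardiographic Imaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
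\maketitle

\begin{abstract}
The Fields-of-Experts (FoE) regularizer that Haas et al.\ proposed for electrocardiographic imaging learns filters in time only, and its sole spatial operator is the surface gradient.
We study how far this architecture can go when its kernels may be long and its weights large.
Once the recording is padded with zeros, the temporal filters can store spatial derivatives of any order in the unused time.
On analytic surfaces with an apex, which include the convex ones, the model then approximates the reconstructions of every coercive quadratic spatial prior.
For denoising with mesh size $h$ on any smooth closed hypersurface in $\R^d$, $d\in\{2,3\}$, it attains the minimax risk $h^{2ds/(2s+d)}$ for sufficiently padded $H^s$ signals, for every integer $s\ge2$.
The convex subclass covered by the existing convergence theory saturates.
With its stabilization constant fixed, its best risk on the same signals has the exact order $h^{4ds/((d+3)s+2)}$.
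If that constant is trained too, the risk is still at least of order $h^{6d/(d+5)}$ on a $(d+1)$-parameter family of smooth signals.
The constructions concern the continuum regularizer.
\end{abstract}

\section{Introduction}
Every heartbeat is driven by an electrical wave, of which electrodes on the chest record a strongly smoothed trace.
Electrocardiographic imaging (ECGI) tries to recover the potential on the heart surface from this trace, and the outcome depends heavily on the prior.
Haas et al.~\cite{Ha26} learn the prior by Gaussian denoising, using the multivariate Fields of Experts (FoE) of Ducotterd and Unser~\cite{Du25,Ro05}.
Their filters act in time only, and each response enters a potential together with the surface gradient.
They prove Mosco convergence of the finite element energies for a convex subclass.
They observe smaller errors for the full model, whose potentials contain coupling matrices, and they name the cost of spatial filters as a limitation.
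Later work on ECGI has added spatial structure explicitly, through total generalized variation~\cite{Ka26} and through learned geodesic filters~\cite{Ha26b}.

One expects a first-order penalty to stop profiting from smoothness beyond two derivatives.
This saturation is classical for Tikhonov regularization~\cite{Ne97}, and it has been proved for the risk of scalar and vector-valued kernel ridge regression~\cite{Li23,Me24}.
Those results concern linear estimators with one tuning parameter.
Barriers for whole classes of convex penalties are known in high-dimensional regression~\cite{Ce22}.
None of these results applies to the FoE model, which is nonlinear and may couple all times through any number of trained operators.
On the side of constructions, the closest precedent is due to Camar-Eddine and Seppecher~\cite{Ca03}.
They showed that Mosco limits of first-order elastic energies include higher-order and nonlocal energies.
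Their constructions use coefficients that vary in space, and the FoE model has no such coefficients.

In this work, we show that the expected saturation holds for the convex subclass and fails for the full model.
Our main construction uses temporal shifts to store spatial derivatives, at vanishing amplitude, in a time interval on which the signal is zero (Theorem~\ref{th:emulation}).
On analytic surfaces with an apex, this reproduces every coercive quadratic spatial prior to any accuracy, both in denoising and in ECGI (Theorem~\ref{th:universal}).
On all smooth closed surfaces, it yields minimax denoising rates for sufficiently padded signals (Theorem~\ref{th:upper}).
For the convex subclass, on the same signals and with the same freedom in the kernels, we determine the exact optimal rate (Theorem~\ref{th:saturation}).
It is polynomially slower for smoothness $s\ge3$.
If the kernels stay bounded in $L^1$, as they do in the convergence theorem of~\cite{Ha26}, the convex model is even slower than space--time Tikhonov regularization.
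Finally, a barrier remains when the quadratic stabilization $\epsilon_\omega$ in the potentials may tend to zero (Theorem~\ref{th:uniform}).
Table~\ref{tab:rates} collects the exponents.

We first describe the model and the data, then identify Mosco limits of the regularizers, and finally prove the upper and lower bounds for denoising.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|c|c|}
\hline
\textbf{Regularizer} & \textbf{Exponent of $h$ in the risk} & \textbf{2D} & \textbf{3D}\\
\hline
Convex FoE, kernels bounded in $L^1$ & at most $4(d-1)/(d+3)$ & $4/5$ & $4/3$\\
Space--time Tikhonov & attains $4d/(d+4)$ & $4/3$ & $12/7$\\
Convex FoE, arbitrary kernels & tends to $4d/(d+3)$ as $s\to\infty$ & $8/5$ & $2$\\
Convex FoE, $\epsilon_\omega$ also trained & at most $6d/(d+5)$ & $12/7$ & $9/4$\\
Full FoE, padded signals & tends to $d$ as $s\to\infty$ & $2$ & $3$\\
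\hline
\end{tabular}
\caption{Worst-case mean squared denoising error on the Sobolev classes~\eqref{eq:class}, with optimally chosen parameters. Larger exponents are better.}
\label{tab:rates}
\end{table}

\section{Methods}
We recall the regularizer of~\cite{Ha26} and the two problems in which it is used.

\subsection{Spatiotemporal Regularizer}
Let the epicardium $\G\subset\R^d$, $d\in\{2,3\}$, be a connected, compact $C^\infty$ hypersurface without boundary.
Let $\T=(0,\tf)$, $\Y=L^2(\G\times\T)$ and $\V=L^2(\T;H^1(\G))$.
Unmarked norms and inner products are those of $L^2$, and unmarked integrals are over $\G\times\T$.
We write $\nabla=(D_1,\dots,D_d)$ for the surface gradient in ambient coordinates, so that $\Delta=\sum_kD_k^2$ is the Laplace--Beltrami operator.
The regularizer is
\begin{equation}\label{eq:R}
R_\theta(u)=\lambda_\theta\sum_{i=1}^{N_C}\int\phi_i(L_iu),\qquad
L_iu=(\epsilon_\theta u,\nabla u,K_iu),\qquad u\in\V.
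\end{equation}
Here $K_iu(\x,t)=\int_{\R}k_i(t')\widetilde u(\x,t+t')\dx t'$, where $\widetilde u$ is the extension of $u$ by zero and $k_i\in L^1(\R)$.
Only the values of $k_i$ on $(-\tf,\tf)$ matter, and we do not restrict its support further.

For $\mu>0$ and $\y\in\R^{d+2}$, let
\begin{equation}\label{eq:H}
H_\mu(\y)=\max_{\norm{\boldsymbol\zeta}_{\ell^1}\le\mu}\Big\{\boldsymbol\zeta\cdot\y-\tfrac12|\boldsymbol\zeta|^2\Big\}.
\end{equation}
This is $\mu$ times the Moreau envelope of the $\ell^\infty$-norm.
Its gradient $H_\mu'$ is the projection onto the $\ell^1$-ball of radius $\mu$, which does not increase the modulus of any component.
The potentials of~\cite{Ha26} can be written as
\begin{equation}\label{eq:phi}
\phi_i(\y)=H_{\mu_i}(\y)-\frac1{\eta_i}H_{\eta_i\mu_i}(\mathbf Q_i\y)
+\frac{\epsilon_\omega}2\Big(|\y|^2-\frac{|\mathbf Q_i\y|^2}{\eta_i}\Big),
\qquad \norm{\mathbf Q_i}_\infty\le1,\quad\eta_i>\norm{\mathbf Q_i}_2^2 .
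\end{equation}
The stabilization constant $\epsilon_\omega>0$ is fixed, except in Section~\ref{sec:uniform}.
We denote by $\Theta$ the set of all choices $\theta$ of the number $N_C$, the weights $\lambda_\theta,\epsilon_\theta,\mu_i>0$, and $k_i,\mathbf Q_i,\eta_i$.
The convex subclass $\Theta_c$ is given by $\mathbf Q_i=0$ for all $i$.

\subsection{Denoising and Inverse Problem}
Let $A$ be a bounded linear map from $L^2(\G)$ to a separable Hilbert space $Z$.
Given $z\in L^2(\T;Z)$, one minimizes
\begin{equation}\label{eq:J}
\mathcal J_\theta(u,z)=\frac12\int_\T\norm{Au(\cdot,t)-z(t)}_Z^2\dx t+R_\theta(u)
\end{equation}
over $\V$.
Denoising is the case $A=I$.
In ECGI, $A$ maps an epicardial potential to its finitely many electrode values.
This map is bounded on $L^2(\G)$ when the torso conductivity is smooth near $\G$, because the lead fields are then smooth by elliptic regularity.

For general $\theta\in\Theta$ we do not assume that a minimizer exists.
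We call $u$ a \emph{$\vartheta$-minimizer} if its energy is within $\vartheta$ of the infimum.
For $\theta\in\Theta_c$ and $A=I$, the unique minimizer is $f(z)\coloneqq\operatorname{prox}_{R_\theta}(z)$.
The map $f$ is odd and nonexpansive on $\Y$.

\section{Finite Element Discretization}
The denoising data are finite element functions with independent nodal noise, as in~\cite{Ha26}.
Let $\V_h=\V_h^{\mathrm{sp}}\otimes\V_h^{\mathrm{temp}}\subset\V$ be the lifted $P_1\otimes P_1$ space on a quasi-uniform, shape-regular surface mesh of size $h$ and a uniform time grid of step comparable to $h$.
Its $L^2$-projection $\Pi_h=\Pi_h^{\mathrm{sp}}\otimes\Pi_h^{\mathrm{temp}}$ satisfies $\norm{v-\Pi_hv}\le Ch^2\norm v_{H^2(\G\times\T)}$, by the standard interpolation estimates~\cite{Dz13}.
For a ground truth $v\in\Y$ we observe
\[
z=\Pi_hv+n,
\]
where the nodal values of $n\in\V_h$ are independent $\mathcal N(0,\kappa^2)$ variables and $\kappa>0$ is fixed.
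The \emph{risk} is
\[
\Risk(\theta,v)=\E\norm{\widehat u-v}^2 .
\]
Here $\widehat u=f(z)$ if $\theta\in\Theta_c$.
Otherwise $\widehat u$ is a measurable choice of $h^4$-minimizer of~\eqref{eq:J} with $A=I$, and our bounds hold for every such choice.
Thus the data are discrete, while the minimization is over $\V$.
Remark~\ref{rem:fem} treats minimization over $\V_h$.

For an integer $s\ge2$ and $0<\tau\le\tf$, we consider the signals
\begin{equation}\label{eq:class}
\F_s(\tau)=\big\{v\in H^s(\G\times\R):\ \norm v_{H^s}\le1,\ \operatorname{supp}v\subset\G\times[0,\tau]\big\}.
\end{equation}
They begin and end at rest, and padding with zeros makes $\tau/\tf$ as small as desired.
In the risk bounds, the constants $c,C>0$ and the threshold for ``small $h$'' never depend on $\theta$.

We need two elementary facts.
First, all eigenvalues of the mass matrix are comparable to $h^d$.
Hence there is $\sigma_h>0$ with
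\begin{equation}\label{eq:cov}
\sigma_h^2\asymp h^d,\qquad \sigma_h^2\Pi_h\le\operatorname{Cov}(n)\le C\sigma_h^2\Pi_h,\qquad\E\norm n^2\le C .
\end{equation}
For any orthonormal $e_1,\dots,e_m\in\Y$, we may therefore realize the noise as
\begin{equation}\label{eq:split}
n=n'+\sigma_h\sum_{j=1}^m\gamma_j\Pi_he_j,
\end{equation}
with a centered Gaussian $n'$ and standard normal $\gamma_j$, all independent.

Second, let $m\ge1$ and $b=m^{-1/(d-1)}$.
Rescaling one bump in a chart gives smooth functions $\psi_1,\dots,\psi_m$ on $\G$ whose supports have diameter at most $Cb$ and mutual distance at least $cb$, with
\begin{equation}\label{eq:bumps}
\norm{\psi_j}=1,\qquad\norm{\psi_j}_{C^k}\le C\sqrt m\,b^{-k}\quad(k=0,1,2).
\end{equation}
If $b/h$ exceeds a large constant, their normalized nodal interpolants are orthonormal in $\V_h^{\mathrm{sp}}$ and have gradients of norm at most $C/b$.

\section{Convergence}
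In this section, we identify limits of FoE regularizers whose parameters diverge.
A \emph{form} on a separable Hilbert space is a lower semicontinuous quadratic form with values in $[0,\infty]$.
Its domain need not be dense.
Its \emph{resolvent} maps $z$ to the minimizer of $\norm{u-z}^2+q(u)$, and is a symmetric operator between $0$ and $I$.

Forms $q_n$ converge to $q$ in the sense of Mosco if $u_n\rightharpoonup u$ implies $q(u)\le\liminf q_n(u_n)$, and if every $u$ is a strong limit of some $u_n$ with $\limsup q_n(u_n)\le q(u)$.
This is equivalent to strong convergence of the resolvents~\cite[Theorem~3.26]{At84}.
In particular, Mosco convergence of forms is metrizable.
By definition, it is unaffected by passing to an equivalent inner product or by adding a fixed bounded form.

\begin{definition}[Emulable forms]
An \emph{FoE form} is given by $q(u)=\sum_i\int\mathbf S_iL_iu\cdot L_iu$ on $\V$ and by $\infty$ on $\Y\setminus\V$, where the sum is finite, $\epsilon_\theta=1$, $k_i\in L^1$, and the $\mathbf S_i$ are constant symmetric positive definite matrices.
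A form on $\Y$ is \emph{emulable} if it is a Mosco limit of FoE forms.
\end{definition}

By metrizability, Mosco limits of emulable forms are emulable.
We first show that the model~\eqref{eq:R} reproduces the reconstructions of every emulable form.

\begin{lemma}\label{lem:realize}
Let $q$ be emulable, and let $\beta\ge0$ satisfy $A^*A+\beta I\ge c_AI$ with $c_A>0$.
Let $Tz$ be the minimizer of $\norm{Au-z}^2+\beta\norm u^2+q(u)$.
Then there are $\theta_n\in\Theta$ and uniformly bounded linear maps $T_n$, converging strongly to $T$, such that for all $z$ every $\vartheta$-minimizer $\widehat u$ of $\mathcal J_{\theta_n}(\cdot,z)$ satisfies
\[
\norm{\widehat u-T_nz}\le1/n+\sqrt{2\vartheta/c_A}.
\]
If $\beta=0$ and the approximating FoE forms have one expert with $\mathbf S_1$ a multiple of the identity, then $\theta_n\in\Theta_c$.
\end{lemma}
\begin{proof}
Let $q_n\to q$ be FoE forms, and define $T_n$ like $T$.
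Convergence of the resolvents in the inner product $\ip{(A^*A+\beta I)\,\cdot}{\cdot}$ shows that $T_n\to T$ strongly, with a uniform bound.

Fix $n$, and let $\mathbf S_i$ be the matrices of the FoE form $\beta\norm\cdot^2+q_n$.
Choose
\[
\lambda_\theta\epsilon_\omega=\max_i\norm{\mathbf S_i}_2,\qquad
\mathbf Q_i=\sqrt{\eta_i}\,\Big(\mathbf I-\frac{\mathbf S_i}{\lambda_\theta\epsilon_\omega}\Big)^{1/2},\qquad\mu_i=\mu,
\]
with $\eta_i>0$ so small that $\norm{\mathbf Q_i}_\infty\le1$.
Since $\mathbf S_i$ is positive definite, $\norm{\mathbf Q_i}_2^2<\eta_i$.
The quadratic terms in~\eqref{eq:phi} contribute exactly $\frac12(\beta\norm u^2+q_n(u))$ to $R_\theta$.
The other two terms together are $2\mu$-Lipschitz in $\y$.

The norm $\norm u_n^2=\norm{Au}^2+\beta\norm u^2+q_n(u)$ is equivalent to that of $\V$.
Up to a constant, $\mathcal J_\theta(u,z)$ is therefore $\frac12\norm{u-T_nz}_n^2$ plus a function that is $C_n\mu$-Lipschitz in this norm.
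Comparing $\widehat u$ with $T_nz$ gives
\[
\tfrac12\norm{\widehat u-T_nz}_n^2\le C_n\mu\norm{\widehat u-T_nz}_n+\vartheta .
\]
Hence $\sqrt{c_A}\norm{\widehat u-T_nz}\le2C_n\mu+\sqrt{2\vartheta}$, and we take $\mu$ small.
In the last case of the statement, $\mathbf Q_1=0$.
\end{proof}

Next, we admit finite measures as kernels.
This includes time shifts.

\begin{lemma}\label{lem:measures}
Let finitely many vectors $\mathbf a_i$ span $\R^d$, and let the kernels of the $K_i$ be finite signed measures.
Then $\sum_i\norm{\mathbf a_i\cdot\nabla u+K_iu}^2$, with domain $\V$, is emulable.
So is $a(\norm u^2+\norm{\nabla u}^2+\norm{K_1u}^2)$ for $a>0$, by one expert with $\mathbf S_1=a\mathbf I$.
\end{lemma}
\begin{proof}
Mollify the kernels.
The resulting operators $K_{i,n}$ are uniformly bounded, and both $K_{i,n}\to K_i$ and $K_{i,n}^*\to K_i^*$ strongly.
For the first form, take $\mathbf S_{i,n}=(0,\mathbf a_i,1)\otimes(0,\mathbf a_i,1)+\mathbf I/n$.
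Constant sequences are recovery sequences.
If $u_n\rightharpoonup u$ in $\Y$ with bounded energies, then $\nabla u_n$ is bounded because the $\mathbf a_i$ span $\R^d$.
Thus $u\in\V$, $\nabla u_n\rightharpoonup\nabla u$ and $K_{i,n}u_n\rightharpoonup K_iu$, which gives the liminf-inequality.
The same argument applies to the second form.
\end{proof}

A \emph{word} of length $k\ge0$ is a product $W=D_{i_1}\cdots D_{i_k}$.
Let $\mathcal A_r$ be the real linear span of the words of length at most $r$, and let $|u|_r^2$ be the sum of $\norm{Wu}^2$ over these words.
The vector fields $D_1,\dots,D_d$ span every tangent space, so $|\cdot|_r$ is an equivalent norm on $H^r(\G)$.
We call a form on $L^2(\G)$ \emph{algebraic of order $r\ge1$} if it has domain $H^r(\G)$ and equals
\begin{equation}\label{eq:algebraic}
\mathfrak a(u)=\beta'|u|_r^2+\sum_k\norm{P_ku}^2
\end{equation}
there, for some $\beta'>0$ and finitely many $P_k\in\mathcal A_r$.

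The next theorem is the main construction.
As in total generalized variation~\cite{Br10}, higher derivatives are represented by auxiliary fields.
The model has no such fields, so we place them in later parts of $u$ itself.
The difficulty is that each expert acts identically at all times, and that time shifts commute while the $D_k$ do not.
We therefore let the amplitudes decay geometrically, so that each constraint is active only on an initial segment of $\T$.

\begin{theorem}[Emulation]\label{th:emulation}
Let $\mathfrak a$ be algebraic of order $r$, and let $\tf=2^{dr}\tau$.
Then the form
\[
q(u)=\begin{cases}\displaystyle\int_0^\tau\mathfrak a(u(\cdot,t))\dx t,&\text{if }u=0\text{ on }\G\times(\tau,\tf),\\[1ex]
\infty,&\text{otherwise},\end{cases}
\]
is emulable.
So is $q(u)+\norm{Ku}^2$ whenever the kernel of $K$ is a finite measure.
\end{theorem}
\begin{proof}
Put $N=2^{dr}$.
Split $u\in\Y$ into the blocks $u_j(\x,t)=u(\x,t+j\tau)$, $t\in(0,\tau)$, for $0\le j<N$, and set $u_j=0$ for $j\ge N$.
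The shift $Su(\x,t)=\widetilde u(\x,t+\tau)$ satisfies $(Su)_j=u_{j+1}$.

Let $X_1,\dots,X_{dr}$ be the list $D_1,\dots,D_d$ repeated $r$ times, and put $n_l=2^{l-1}$.
For $j=\sum_l\alpha_ln_l$ with binary digits $\alpha_l$, define $X^{(j)}=X_{dr}^{\alpha_{dr}}\cdots X_1^{\alpha_1}$.
Then
\begin{equation}\label{eq:tree}
X^{(j+n_l)}=X_lX^{(j)}\qquad\text{for }0\le j<n_l .
\end{equation}
Every word of length at most $r$ is one of the $X^{(j)}$, since we can pick one letter from each repetition.
After absorbing the first term of~\eqref{eq:algebraic} into the sum, we can write $\mathfrak a(u)=\sum_k\norm{P_ku}^2$ with $P_k=\sum_jc_{kj}X^{(j)}$.

For $M\ge1$ and $u\in\V$, define
\[
q_M(u)=\sum_{l=1}^{dr}M^{2n_l-1}\norm{X_lu-M^{n_l}S^{n_l}u}^2+\sum_k\Big\lVert\sum_jc_{kj}M^jS^ju\Big\rVert^2 .
\]
By Lemma~\ref{lem:measures}, both $q_M$ and $q_M+\norm{K\cdot}^2$ are emulable.
It suffices to prove $q_M\to q$ as $M\to\infty$.
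In the rescaled blocks $w_j=M^ju_j$,
\begin{equation}\label{eq:rescaled}
q_M(u)=\sum_{l}\sum_{j=0}^{N-1}M^{2(n_l-j)-1}\norm{X_lw_j-w_{j+n_l}}^2
+\sum_k\sum_{i=0}^{N-1}M^{-2i}\Big\lVert\sum_jc_{kj}w_{i+j}\Big\rVert^2 .
\end{equation}
The weight in the first sum is at least $M$ for $j<n_l$, and at most $1/M$ for $j\ge n_l$.

\emph{Liminf-inequality.}
Let $u^M\rightharpoonup u$ in $\Y$.
Passing to a subsequence, we may assume that $q_M(u^M)$ converges to a finite limit.
Then $\norm{w^M_{j+n_l}-X_lw^M_j}\to0$ for $j<n_l$.
Every index between $1$ and $N-1$ has the form $j+n_l$ with $j<n_l$.
By~\eqref{eq:tree} and induction, $w_j^M\to X^{(j)}u_0$ in the sense of distributions for all $j<N$.
For $j\ge1$ it follows that $u_j^M=M^{-j}w_j^M\to0$ in distributions, so $u_j=0$.
The terms with $i=0$ in~\eqref{eq:rescaled} show that $\sum_jc_{kj}w_j^M$ is bounded in $L^2$.
It therefore converges weakly to $P_ku_0$.
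The $P_k$ include positive multiples of all words of length at most $r$, so $u_0\in L^2(0,\tau;H^r(\G))$, and $q(u)\le\lim q_M(u^M)$.

\emph{Limsup-inequality.}
Let $q(u)<\infty$, and suppose first that $u_0\in C^\infty(\G\times[0,\tau])$.
Set $u_j^M=M^{-j}X^{(j)}u_0$, so that $u^M\to u$ in $\Y$ and the $w_j$ do not depend on $M$.
By~\eqref{eq:tree}, the terms with $j<n_l$ in the first sum of~\eqref{eq:rescaled} vanish.
Hence $q_M(u^M)=q(u)+O(1/M)$.
Smooth functions are dense in $L^2(0,\tau;H^r(\G))$, and a diagonal argument completes the proof.
\end{proof}

Algebraic forms are local, and their coefficients are constant.
Nevertheless, the embedding of $\G$ allows them to single out individual points.
We say that $\G$ \emph{has an apex} if some height function $\x\mapsto\mathbf e_*\cdot\x$ is a Morse function on $\G$ with exactly one local maximum $\x_*$.
Almost every height function is Morse, so every smooth boundary of a convex body has an apex.

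\begin{lemma}\label{lem:dense}
If $\G$ is real-analytic and has an apex, then every form on $L^2(\G)$ is a Mosco limit of algebraic forms.
\end{lemma}
\begin{proof}
Let $U$ be a sum of finitely many eigenspaces of $\Delta$.
Its elements are analytic.
Let $\mathcal M$ be the closure of $\{P|_U:P\in\bigcup_r\mathcal A_r\}$ in the space of linear maps from $U$ to $L^2(\G)$.

Denote by $\Phi^{\mathbf e}_t$ the flow of the vector field $\mathbf e\cdot\nabla$, which is the gradient flow of $\x\mapsto\mathbf e\cdot\x$.
Consider a composition $\Phi=\Phi^{\mathbf e_1}_{t_1}\circ\dots\circ\Phi^{\mathbf e_k}_{t_k}$.
The operator $u\mapsto u\circ\Phi$ on $U$ depends analytically on $(t_1,\dots,t_k)\in\R^k$.
Its derivatives at the origin are products of the operators $\mathbf e_j\cdot\nabla$, and so lie in $\mathcal M$.
By the identity theorem, every continuous functional that vanishes on $\mathcal M$ vanishes on this operator for all $t_1,\dots,t_k$.
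Thus the operator belongs to $\mathcal M$.

The stable manifolds of the critical points other than $\x_*$ have measure zero.
Hence $\Phi_t^{\mathbf e_*}(\x)\to\x_*$ for almost every $\x$ as $t\to\infty$.
By dominated convergence, $u\circ\Phi\circ\Phi_t^{\mathbf e_*}$ tends in $L^2(\G)$ to the constant $u(\Phi(\x_*))$.
The compositions $\Phi$ form a group whose orbits are open, because the vector fields span every tangent space.
As $\G$ is connected, $\Phi(\x_*)$ can be any point.
Point evaluations span the dual of $U$, so $\mathcal M$ contains every linear map from $U$ to the constants.
Every finite form on $U$ is a sum of squares of linear functionals, and is therefore a limit of forms $\sum_k\norm{P_ku}^2$ on $U$.

Let $P_U$ be a polynomial in $\Delta$ with kernel $U$, and choose $r$ such that $P_U,P_k\in\mathcal A_r$.
As $\gamma\to\infty$, the algebraic forms
\[
\beta'|u|_r^2+\sum_k\norm{P_ku}^2+\gamma\norm{P_Uu}^2
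\]
increase, and hence Mosco-converge to their supremum, which has domain $U$.
Letting $\beta'\to0$ and varying the $P_k$, we obtain every form with domain $U$.

Finally, let $T$ be the resolvent of an arbitrary form, and let $\pi_n$ be the projection onto the sum $U_n$ of the first $n$ eigenspaces.
Then $\pi_n((1-\frac1n)T+\frac1nI)\pi_n$ is the resolvent of a form with domain $U_n$, and it converges strongly to $T$.
\end{proof}

\begin{theorem}[Universality]\label{th:universal}
Let $\G$ be real-analytic with an apex, let $\tau>0$, and let $\mathfrak a$ be a form on $L^2(\G)$ with $\mathfrak a\ge\beta\norm\cdot^2$ for some $\beta>0$.
For $z\in L^2(0,\tau;Z)$, let $u_{\mathfrak a}(z)$ be the minimizer of
\[
\int_0^\tau\norm{Au(\cdot,t)-z(t)}_Z^2+\mathfrak a(u(\cdot,t))\dx t .
\]
Extend $z$ and $u_{\mathfrak a}(z)$ by zero for $t>\tau$.
For every compact set $\mathcal K\subset L^2(0,\tau;Z)$ and every $\varepsilon>0$, there are $\tf>\tau$, $\theta\in\Theta$ and $\vartheta>0$ such that
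\[
\norm{\widehat u-u_{\mathfrak a}(z)}_\Y\le\varepsilon
\]
for all $z\in\mathcal K$ and all $\vartheta$-minimizers $\widehat u$ of $\mathcal J_\theta(\cdot,z)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:dense}, there are algebraic forms $\mathfrak a_n\to\mathfrak a-\beta\norm\cdot^2$.
The solution operators $Z\to L^2(\G)$ for the priors $\beta\norm\cdot^2+\mathfrak a_n$ are uniformly bounded and converge strongly to the one for $\mathfrak a$.
By dominated convergence, the same holds when they are applied at each time to $z\in L^2(0,\tau;Z)$.
The convergence is then uniform on $\mathcal K$.
Fix $n$ with error at most $\varepsilon/2$, let $r$ be the order of $\mathfrak a_n$, and set $\tf=2^{dr}\tau$.
Now apply Lemma~\ref{lem:realize} to the form that Theorem~\ref{th:emulation} associates with $\mathfrak a_n$.
The strong convergence in that lemma is again uniform on $\mathcal K$, and it remains to choose $\vartheta$ small.
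\end{proof}

\begin{remark}
The prior $\mathfrak a$ may be nonlocal and may depend on the position.
For example, let $U\subset L^2(\G)$ be any finite-dimensional space on which the electrode operator is injective.
Take $\mathfrak a=\beta\norm\cdot^2$ on $U$ and $\mathfrak a=\infty$ elsewhere, with $\beta$ small.
Under the assumptions of Theorem~\ref{th:universal}, a single FoE regularizer then recovers any given compact family in $L^2(0,\tau;U)$, to a prescribed accuracy, from exact padded electrode data.
\end{remark}

\section{Denoising Rates}
We return to an arbitrary smooth $\G$ and compare the best risks in $\Theta$ and in $\Theta_c$.

\subsection{Upper Bounds}
\begin{theorem}[Attainable rates]\label{th:upper}
Let $s\ge2$ be an integer, and let $h$ be small.
\begin{enumerate}
\item If $\tau\le2^{-d\lceil s/2\rceil}\,\tf$, then
\[
\inf_{\theta\in\Theta}\sup_{v\in\F_s(\tau)}\Risk(\theta,v)\asymp h^{2ds/(2s+d)},
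\]
and no estimator has a worst-case risk of smaller order.
The number of experts can be chosen to depend only on $d$ and $s$.
\item For every $\tau\le\tf$,
\[
\inf_{\theta\in\Theta_c}\sup_{v\in\F_s(\tau)}\Risk(\theta,v)\le Ch^{4ds/((d+3)s+2)} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For the upper bounds we may enlarge $\tau$.
In part~1 take $r=\lceil s/2\rceil$ and $\tau=2^{-dr}\tf$.
In part~2 take $r=1$ and $\tau=\tf$.
Let $\pi_m$ be the projection onto the $\tau$-periodic trigonometric polynomials in $t$ of degree at most $m$.
Let the kernel of $K$ be the restriction to $(-\tf,\tf)$ of $\sum_{j\in\mathbb Z}\delta_{j\tau}$ minus the $\tau$-periodic Dirichlet kernel of $\pi_m$.
If $u$ vanishes for $t>\tau$, then $Ku$ is the periodic extension of $(I-\pi_m)u$.
For $0<b\le1$, consider the form
\[
q(u)=b^{2r}\int_0^\tau|u(\cdot,t)|_r^2\dx t+h^{-2}\norm{(I-\pi_m)u}^2_{L^2(\G\times(0,\tau))}
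\]
on such $u$, with $q=\infty$ elsewhere.
In part~1 it is emulable by Theorem~\ref{th:emulation}.
That construction uses $dr+1$ experts, plus one for each word of length at most $r$.
In part~2, $q$ is a form of the second type in Lemma~\ref{lem:measures}.

Apply Lemma~\ref{lem:realize} with $A=I$ and $\beta=0$.
The data lie in the finite-dimensional space $\V_h$, where strong convergence is convergence in norm, and $\E\norm z^2\le C$.
So it suffices to bound the risk of the resolvent $T$ of $q$, at the cost of a constant factor and a term $Ch^4$.

Let $B_r=\sum_WW^*W\ge I$ be the elliptic operator of order $2r$ associated with $|\cdot|_r^2$, and put $T_b=(I+b^{2r}B_r)^{-1}$.
The resolvent $T$ restricts the data to $(0,\tau)$ and then applies $T_b\otimes\pi_m$, up to an operator of norm at most $h^2$.
Let $s'=\min\{s,2r\}$.
By elliptic regularity and interpolation, the domain of $B_r^{s'/2r}$ is $H^{s'}(\G)$.
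Moreover, $y/(1+y)\le y^{s'/2r}$ for $y\ge0$, and the $\tau$-periodic extension of $v\in\F_s(\tau)$ is of class $H^s$.
Thus
\[
\norm{v-(T_b\otimes\pi_m)v}\le C(b^{s'}+m^{-s}).
\]
By Weyl's law, the $j$th eigenvalue of $B_r$ is comparable to $j^{2r/(d-1)}$.
Since $4r>d-1$, the squared Hilbert--Schmidt norm of $T_b\otimes\pi_m$ is at most $Cmb^{1-d}$.
With~\eqref{eq:cov} and $\norm{v-\Pi_hv}\le Ch^2$, we obtain
\[
\E\norm{Tz-v}^2\le C\big(b^{2s'}+m^{-2s}+h^dmb^{1-d}+h^4\big).
\]
Choose $b^{s'}\asymp m^{-s}\asymp\rho$, where $\rho^{2+(d-1)/s'+1/s}=h^d$.
The right-hand side is then at most $C\rho^2$.
The two upper bounds are the cases $s'=s$ and $s'=2$.

The lower bound in part~1 is the classical one~\cite{St82}.
Take $m\asymp b^{-d}$ disjointly supported unit bumps $e_j$ of width $b$ in $\G\times(0,\tau)$.
The signals $\sigma_h\sum_j\pm e_j$ belong to $\F_s(\tau)$ if $b$ is a large multiple of $\sigma_h^{2/(2s+d)}$.
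By~\eqref{eq:cov}, flipping one sign changes the law of $z$ by a Kullback--Leibler divergence of at most $2$.
Assouad's lemma~\cite[Theorem~2.12]{Ts09} says that every estimator then misidentifies at least $cm$ signs in expectation, for some choice of signs.
Its risk is thus at least $cm\sigma_h^2\asymp h^{2ds/(2s+d)}$.
\end{proof}

\begin{remark}\label{rem:tik}
The Tikhonov baseline of~\cite{Ha26} includes the forms $a(\norm{\nabla u}^2+\norm{\partial_tu}^2)$.
Signals in $\F_2(\tau)$ satisfy the natural boundary conditions in time.
The bias is therefore at most $Ca$, and the variance is at most $Ch^da^{-d/2}$.
The best choice of $a$ gives a risk of at most $Ch^{4d/(d+4)}$.
\end{remark}

\subsection{Saturation of the Convex Model}
Let $\theta\in\Theta_c$.
We compare the nonlinear denoiser $f$ with the quadratic form
\[
q(u)=(1+\epsilon_\omega)\lambda_\theta\sum_i\norm{L_iu}^2=a\norm{\nabla u}^2+\int_{\G}\mathfrak c(u(\x,\cdot))\dx S(\x),
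\]
where $a=(1+\epsilon_\omega)\lambda_\theta N_C$ and $\mathfrak c(p)=a\epsilon_\theta^2\norm p^2+\frac a{N_C}\sum_i\norm{K_ip}^2$ for $p\in L^2(\T)$.
Define
\[
\D(w)=\min_{u\in\V}\big\{\norm{u-w}^2+q(u)\big\},\qquad
\D_t(p)=\min_{\widehat p\in L^2(\T)}\big\{\norm{\widehat p-p}^2+\mathfrak c(\widehat p)\big\}.
\]
Both are quadratic forms bounded by the squared norm.
For $\norm\psi=\norm p=1$, they satisfy
\begin{equation}\label{eq:tensor}
\D(w)\ge\int_{\G}\D_t(w(\x,\cdot))\dx S(\x),\qquad
\D(\psi\otimes p)\le\D_t(p)+a\norm{\nabla\psi}^2 .
\end{equation}
The first inequality follows by dropping the gradient term.
For the second, take $u=\psi\otimes\widehat p$ with the optimal $\widehat p$, which has norm at most $1$.
The next lemma bounds the bias, and then bounds the variance by an argument of Cram\'er--Rao type.

\begin{lemma}\label{lem:biasvar}
Let $\Lambda=1+1/\epsilon_\omega$.
For all $v\in\Y$ and all orthonormal $e_1,\dots,e_m\in\V_h$,
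\[
\D(\Pi_hv)\le\Lambda\norm v\,\Risk(\theta,v)^{1/2},\qquad
\Risk(\theta,v)\ge\sigma_h^2\sum_{j=1}^m(1-\D(e_j))^2 .
\]
\end{lemma}
\begin{proof}
We first show that, for all $z,w\in\Y$,
\begin{equation}\label{eq:secant}
\Lambda^{-1}\D(w)\le\norm w^2-\ip{f(z+w)-f(z)}w\le\D(w).
\end{equation}
Put $u=f(z+w)-f(z)$ and $\mathbf b_i=H_{\mu_i}'(L_if(z+w))-H_{\mu_i}'(L_if(z))$.
Projections are firmly nonexpansive, so $|\mathbf b_i|^2\le\mathbf b_i\cdot L_iu$ pointwise.
Let $\mathbf B_i=\mathbf b_i\otimes\mathbf b_i/(\mathbf b_i\cdot L_iu)$, with $\mathbf B_i=0$ where $\mathbf b_i=0$.
Then $0\le\mathbf B_i\le\mathbf I$ and $\mathbf B_iL_iu=\mathbf b_i$.
Subtracting the two Euler--Lagrange equations shows that $u$ minimizes $\norm{\cdot-w}^2+\widetilde q$, where
\[
\widetilde q(\varphi)=\lambda_\theta\sum_i\int(\mathbf B_i+\epsilon_\omega\mathbf I)L_i\varphi\cdot L_i\varphi .
\]
The minimal value is $\norm w^2-\ip uw$.
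Since $q/\Lambda\le\widetilde q\le q$, this proves~\eqref{eq:secant}.

As $f$ is odd, $\E f(n)=0$.
Taking $z=n$ and $w=\Pi_hv$ in~\eqref{eq:secant} gives $\D(\Pi_hv)\le\Lambda\ip{v-\E\widehat u}{\Pi_hv}$, and the first claim follows.

For the second claim, use~\eqref{eq:split}.
By~\eqref{eq:secant}, all difference quotients of $\ip{\widehat u}{e_j}$ with respect to $\gamma_j$ are at least $\sigma_h(1-\D(e_j))$.
Hence $\E[\gamma_j\ip{\widehat u-v}{e_j}]\ge\sigma_h(1-\D(e_j))\ge0$.
The Cauchy--Schwarz and Bessel inequalities finish the proof.
\end{proof}

\begin{theorem}[Saturation]\label{th:saturation}
Fix $\epsilon_\omega>0$, and let $v\in\Y$ not be a function of time alone.
For small $h$, with constants that may depend on $\epsilon_\omega$ and $v$, the following hold.
\begin{enumerate}
\item Every $\theta\in\Theta_c$, even one chosen with knowledge of $v$, satisfies $\Risk(\theta,v)\ge ch^{4d/(d+3)}$.
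\item If in addition $\max_i\norm{k_i}_{L^1}\le h^{-(d-1)/(d+3)}$, then $\Risk(\theta,v)\ge ch^{4(d-1)/(d+3)}$.
\item For every integer $s\ge2$ and every $\tau\le\tf$,
\[
\inf_{\theta\in\Theta_c}\sup_{v'\in\F_s(\tau)}\Risk(\theta,v')\asymp h^{4ds/((d+3)s+2)} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
In parts 1 and 2, let $\rho^2=\Risk(\theta,v)+h^4$.
In part 3, let $\rho^2=\sup_{\F_s(\tau)}\Risk(\theta,\cdot)+h^4$, and fix some $v\in\F_s(\tau)$ that is not a function of time alone.
All asserted exponents are less than $4$, so it suffices to bound $\rho^2$ from below.
We may assume that $\rho$ is smaller than a suitable constant.

By Lemma~\ref{lem:biasvar}, $\D(\Pi_hv)\le C\rho$.
The minimizer $u$ in the definition of $\D(\Pi_hv)$ thus satisfies $\norm{u-\Pi_hv}^2\le C\rho$ and $q(u)\le C\rho$.
Since $\Pi_hv\to v$, the distance of $u$ from the functions of time alone is at least $c$.
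Hence $\norm u\ge c$ and, by the Poincar\'e inequality, $\norm{\nabla u}\ge c$.
It follows that
\begin{equation}\label{eq:a}
a(1+\epsilon_\theta^2)\le C\rho .
\end{equation}
Take $m=\lfloor(C_1\sqrt\rho)^{1-d}\rfloor$ in~\eqref{eq:bumps}, with $C_1$ large.
Then $b\ge C_1\sqrt\rho\ge C_1h$.
We obtain $m$ orthonormal functions $\psi\in\V_h^{\mathrm{sp}}$ with $a\norm{\nabla\psi}^2\le\frac14$.

Suppose that $\V_h^{\mathrm{temp}}$ contains $m_t$ orthonormal functions $p$ with $\D_t(p)\le\frac14$.
By~\eqref{eq:tensor}, all $mm_t$ products satisfy $\D(\psi\otimes p)\le\frac12$.
Lemma~\ref{lem:biasvar} gives $\rho^2\ge\sigma_h^2mm_t/4$, that is,
\begin{equation}\label{eq:count}
\rho^{(d+3)/2}\ge c\,h^dm_t .
\end{equation}
It remains to find such temporal functions.

\emph{Part 1.}
We have $\D(\Pi_hv)\le C\rho\norm{\Pi_hv}^2$.
By~\eqref{eq:tensor}, some nonzero $p=\Pi_hv(\x,\cdot)$ satisfies $\D_t(p)\le C\rho\norm p^2\le\frac14\norm p^2$.
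Use~\eqref{eq:count} with $m_t=1$.

\emph{Part 2.}
Let $\rho_h=h^{2(d-1)/(d+3)}$.
Young's inequality and~\eqref{eq:a} give $\D_t(p)\le\mathfrak c(p)\le C\rho/\rho_h$ for every unit vector $p$.
If this bound exceeds $\frac14$, then $\rho\ge c\rho_h$.
Otherwise~\eqref{eq:count} holds with $m_t=\dim\V_h^{\mathrm{temp}}\asymp1/h$, and again $\rho\ge c\rho_h$.

\emph{Part 3.}
Let $\ell=C_2\rho^{1/s}\ge C_2h$, with $C_2$ large.
Choose $m_t\asymp1/\ell$ smooth unit bumps $p_l$ in $(0,\tau)$, with widths and separation comparable to $\ell$.
The signals $c\ell^s\,1\otimes p_l$ belong to $\F_s(\tau)$.
Lemma~\ref{lem:biasvar} and~\eqref{eq:tensor} give $\D_t(\Pi_h^{\mathrm{temp}}p_l)\le C\rho\ell^{-s}=CC_2^{-s}$.
The normalized nodal interpolants of the $p_l$ are orthonormal, and they lie within $C(h/\ell)^2\le CC_2^{-2}$ of $\Pi_h^{\mathrm{temp}}p_l$.
Since $\D_t^{1/2}$ is a seminorm bounded by the norm, they satisfy $\D_t\le\frac14$.
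Now~\eqref{eq:count} reads $\rho^{(d+3)/2+1/s}\ge ch^d$, which is the lower bound.
The upper bound is Theorem~\ref{th:upper}.
\end{proof}

\begin{remark}\label{rem:fem}
The three lower bounds also hold for the minimizer over $\V_h$ of the convex finite element energy analyzed in~\cite{Ha26}.
There, the quadratic term is evaluated at $L_{h,i}u$, and $H_{\mu_i}$ is evaluated at $\mathcal P_hL_{h,i}u$, where $\mathcal P_h$ is linear with $L^2$-norm at most $C_P$.
In the proofs above, replace $L_i$ by $L_{h,i}$ and $1+\epsilon_\omega$ by $C_P^2+\epsilon_\omega$, so that $\Lambda=1+C_P^2/\epsilon_\omega$.
Use the uniformly equivalent norms of the discrete surface, and take all minima over the finite element spaces.
Then~\eqref{eq:cov}, \eqref{eq:tensor} and~\eqref{eq:secant} remain valid, and the bias estimate follows from $\norm{\widehat u-\Pi_hv}\le\norm{\widehat u-v}$.
In particular, with kernels that converge in $L^1$, this scheme is polynomially slower than the bound of Remark~\ref{rem:tik}, however the other parameters in $\theta$ are retuned.
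We make no claim about the mass-lumped variant used in the computations of~\cite{Ha26}.
\end{remark}

\subsection{Vanishing Stabilization}\label{sec:uniform}
The comparison~\eqref{eq:secant} degenerates as $\epsilon_\omega\to0$, where the convex model contains regularizers of total variation type in the limit.
We now prove a bound that is uniform in $\epsilon_\omega$.
The idea is that a denoiser which is accurate on spatially affine signals must also let noise through.
We show this by gluing its outputs with a partition of unity, a device familiar from the theory of $\Gamma$-convergence~\cite{Da93}.

Fix $p\in C_c^\infty(\T)$ with $\norm p=1$, and fix $\xi_*>0$.
Put $v_0(\x,t)=p(t)$ and $v_k(\x,t)=x_kp(t)$ for $1\le k\le d$.
For $\xi\in\Xi\coloneqq[-\xi_*,\xi_*]^{d+1}$, let $v_\xi=\sum_{k=0}^d\xi_kv_k$.

\begin{theorem}[Uniform barrier]\label{th:uniform}
There are $c,h_0>0$ such that, for all $h\le h_0$, all $\epsilon_\omega>0$ and all $\theta\in\Theta_c$,
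\[
\sup_{\xi\in\Xi}\Risk(\theta,v_\xi)\ge c\,h^{6d/(d+5)} .
\]
\end{theorem}
\begin{proof}
Let $\rho=c_0h^{3d/(d+5)}$, and suppose that $\Risk(\theta,v_\xi)\le\rho^2$ for all $\xi\in\Xi$.
We derive a contradiction for small $c_0$.
The constants below do not depend on $c_0$, $\theta$ or $\epsilon_\omega$, and $h$ is small depending on $c_0$.
Let $\Psi(z)=\min_u\{\frac12\norm{u-z}^2+R_\theta(u)\}$.
This function is convex on $\Y$, with gradient $z-f(z)$.

\emph{Step 1: splitting the noise.}
Let $c_*=\E[\gamma^2\mathbf 1_{|\gamma|\le1}]$ for a standard normal $\gamma$, and let $m$ be the least integer with $c_*\sigma_h^2m\ge16\rho^2$.
Since $\rho/\sigma_h\to\infty$, we also have $c_*\sigma_h^2m\le25\rho^2$.
The width $b=m^{-1/(d-1)}$ satisfies
\begin{equation}\label{eq:b}
b\asymp c_0^{-2/(d-1)}h^{d/(d+5)},\qquad b^3/\rho\asymp c_0^{-1-6/(d-1)} .
\end{equation}
In particular, $b$, $h/b$ and $\rho/b$ tend to zero with $h$.
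Apply~\eqref{eq:split} to $e_j=\psi_j\otimes p$, with the smooth bumps of~\eqref{eq:bumps}, and set
\[
w=\sigma_h\sum_j\gamma_j\mathbf 1_{|\gamma_j|\le1}e_j,\qquad
n_1=n'+\sigma_h\sum_j\gamma_j\mathbf 1_{|\gamma_j|>1}e_j .
\]
The pairs $(n_1,w)$ and $(n_1,-w)$ have the same law.
Moreover, $\E n_1=0$, $\E\norm{n_1}^2\le C$ and $16\rho^2\le\E\norm w^2\le25\rho^2$.
The data $\Pi_hv_\xi+n$ differ from $v_\xi+n_1+w$ by at most $Ch^2+C\rho(h/b)^2=o(\rho)$ in root mean square.
As $f$ is nonexpansive, for all $\xi\in\Xi$ we obtain
\begin{equation}\label{eq:errors}
\E\norm{f(v_\xi+n_1+w)-v_\xi}^2\le4\rho^2,\qquad
\E\norm{u_\xi-v_\xi}^2\le49\rho^2,\quad\text{where }u_\xi\coloneqq f(v_\xi+n_1).
\end{equation}
The function $G_\xi(\alpha)=\E\Psi(v_\xi+n_1+\alpha w)$ is convex and even.
Since $\E\ip{n_1}w=0$,
\[
G_\xi'(1)=\E\norm w^2-\E\ip{f(v_\xi+n_1+w)-v_\xi}w\ge8\rho^2 .
\]
Therefore
\begin{equation}\label{eq:Glower}
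G_\xi(\alpha)-G_\xi(0)\ge4\alpha\rho^2\qquad\text{for all }\alpha\ge2,\ \xi\in\Xi .
\end{equation}

\emph{Step 2: the spatial flux is small.}
For $y\ge0$, put $g(y)=\lambda_\theta\sum_i(\min\{y,\mu_i\}+\epsilon_\omega y)$.
This function is increasing and concave with $g(0)=0$, and hence subadditive.
The derivative of the integrand of $R_\theta$ with respect to $\nabla u$ has modulus at most $g(|\nabla u|)$.
Choosing $\boldsymbol\zeta$ along a coordinate axis in~\eqref{eq:H} gives $H_\mu(\y)\ge\frac12\norm\y_{\ell^\infty}\min\{\norm\y_{\ell^\infty},\mu\}$.
Together with the subgradient inequality and $R_\theta(0)=0$, this yields
\begin{align*}
\frac1{2d}\int|\nabla u_\xi|\,g(|\nabla u_\xi|)\le R_\theta(u_\xi)&\le\ip{v_\xi+n_1-u_\xi}{u_\xi}\\
&\le\ip{n_1}{v_\xi}+(\norm{n_1}+\norm{v_\xi})\norm{u_\xi-v_\xi}.
\end{align*}
By~\eqref{eq:errors},
\begin{equation}\label{eq:energy}
\E\int|\nabla u_\xi|\,g(|\nabla u_\xi|)\le C\rho\qquad\text{for all }\xi\in\Xi .
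\end{equation}
Now fix one $\xi$ with $\nabla v_\xi\ne0$.
The identity $\ip{\nabla u_\xi}{\nabla v_\xi}=\norm{\nabla v_\xi}^2-\ip{u_\xi-v_\xi}{\Delta v_\xi}$ and~\eqref{eq:errors} give $\E\int|\nabla u_\xi|\ge c$.
For $0<y_0\le1$ we have $yg(y)\ge g(y_0)(y-y_0)$ and $g(y_0)\ge y_0g(1)$.
With $y_0$ a small constant, \eqref{eq:energy} implies $g(1)\le C\rho$.
Concavity also gives $g(y)\le g(1)\max\{1,y\}$, and so $g(y)^2\le g(1)^2+g(1)yg(y)$.
Consequently,
\begin{equation}\label{eq:flux}
g(y)\le C\rho(1+y),\qquad\E\norm{g(|\nabla u_\xi|)}^2\le C\rho^2\quad\text{for all }\xi\in\Xi .
\end{equation}

\emph{Step 3: gluing.}
Let $\alpha=(b/\rho)^{1/2}\ge2$, and write $\alpha w=\psi\otimes p$.
By~\eqref{eq:bumps}, $\norm\psi_{C^k}\le C\alpha\rho b^{-k}$ for $k\le2$ and every realization of the noise.
Define functions on $\G$ by $a_k=D_k\psi$ for $1\le k\le d$ and $a_0=\psi-\sum_{k\ge1}x_ka_k$.
Since $\nabla\psi$ is tangential, $\sum_{k\ge1}a_k\nabla x_k=\nabla\psi$.
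Hence
\begin{equation}\label{eq:jets}
\sum_{k=0}^da_kv_k=\alpha w,\qquad\sum_{k=0}^dv_k\nabla a_k=0 .
\end{equation}
Let $\beta=C_3\alpha\rho/b=C_3(\rho/b)^{1/2}$, with $C_3$ so large that $|a_k|\le\beta/(d+1)$.
For small $h$ we have $\beta\le\xi_*/2$.
Fix $\xi\in\frac12\Xi$.
For each of the $2(d+1)$ indices $\iota=(k,\pm)$, let $\xi_\iota\in\Xi$ be obtained from $\xi$ by adding $\pm\beta$ to the $k$th coordinate, and set
\[
\chi_\iota=\frac1{2(d+1)}\pm\frac{a_k}{2\beta}.
\]
Then $\chi_\iota\ge0$, $\sum_\iota\chi_\iota=1$ and $|\nabla\chi_\iota|\le C/b$.
By~\eqref{eq:jets},
\begin{equation}\label{eq:bary}
\sum_\iota\chi_\iota v_{\xi_\iota}=v_\xi+\alpha w,\qquad\sum_\iota v_{\xi_\iota}\nabla\chi_\iota=0 .
\end{equation}
We use $u=\sum_\iota\chi_\iota u_{\xi_\iota}\in\V$ as a competitor for the data $v_\xi+n_1+\alpha w$.
The weights do not depend on time, so they commute with every $K_i$.
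Thus
\[
L_iu=\sum_\iota\chi_\iota L_iu_{\xi_\iota}+(0,\mathbf r,0),\qquad
\mathbf r=\sum_\iota(u_{\xi_\iota}-v_{\xi_\iota})\nabla\chi_\iota ,
\]
and $\E\norm{\mathbf r}^2\le C\rho^2/b^2$ by~\eqref{eq:errors}.
Let
\[
\mathcal L_\iota=\tfrac12(u_{\xi_\iota}-v_{\xi_\iota}-n_1)^2+\lambda_\theta\sum_i\phi_i(L_iu_{\xi_\iota})
\]
be the energy density of $u_{\xi_\iota}$, whose integral is $\Psi(v_{\xi_\iota}+n_1)$.
We remove $\mathbf r$ with the mean value theorem and the subadditivity of $g$.
Then we apply Jensen's inequality pointwise, using~\eqref{eq:bary} for the data term.
This gives
\[
\Psi(v_\xi+n_1+\alpha w)\le\sum_\iota\int\chi_\iota\mathcal L_\iota
+\int\Big(g(|\mathbf r|)+\sum_\iota g(|\nabla u_{\xi_\iota}|)\Big)|\mathbf r| .
\]
By~\eqref{eq:flux} and $\rho\le b$, the last integral has expectation at most $C\rho^2/b$.
The density $\mathcal L_\iota$ depends on the noise only through $n_1$, while $\chi_\iota-\frac1{2(d+1)}$ is bounded and linear in $w$.
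Their product therefore has mean zero.
With $F(\xi)=G_\xi(0)$, we arrive at
\begin{equation}\label{eq:Gupper}
G_\xi(\alpha)-G_\xi(0)\le\frac1{2(d+1)}\sum_\iota\big(F(\xi_\iota)-F(\xi)\big)+C\rho^2/b .
\end{equation}

\emph{Step 4: averaging over the signal.}
We have $\partial_kF(\xi)=-\E\ip{u_\xi-v_\xi}{v_k}$, so $|\partial_kF|\le C\rho$ on $\Xi$.
For a Lipschitz function $\varphi$ of one variable and an interval $I$, cancellation away from the endpoints gives
\[
\int_I\big(\varphi(y+\beta)+\varphi(y-\beta)-2\varphi(y)\big)\dx y\le2\beta^2\operatorname{Lip}(\varphi).
\]
The sum in~\eqref{eq:Gupper} consists of such second differences.
Its average over $\xi\in\frac12\Xi$ is thus at most $C\rho\beta^2\le C\rho^2/b$.
Averaging~\eqref{eq:Glower} and~\eqref{eq:Gupper} yields $4\alpha\rho^2\le C\rho^2/b$, that is, $b^3\le C\rho$.
This contradicts~\eqref{eq:b} when $c_0$ is small.
\end{proof}

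\begin{remark}
If $p$ is supported in $(0,\tau)$ and $\xi_*$ is small, the signals $v_\xi$ lie in $\F_s(\tau)$.
Hence, for $s>3d/(d-1)$ and with the padding of Theorem~\ref{th:upper}, the full model is polynomially better than the convex one even when $\epsilon_\omega$ is trained.
\end{remark}

\section{Conclusion}
With enough zero padding, an FoE model with purely temporal filters attains the minimax denoising rate for every integer smoothness $s\ge2$.
On analytic surfaces with an apex, it approximates the reconstructions of all coercive quadratic spatial priors.
In the convex subclass with fixed stabilization, training can exploit all temporal smoothness of signals that begin and end at rest, but exactly two spatial derivatives.
Our constructions are arbitrarily small perturbations of convex quadratic regularizers.
What they use is the cross term between the gradient and the filter response, which the matrices $\mathbf Q_i$ supply.

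The constructions require long kernels and very large weights, and we have no bound on the padding in Theorem~\ref{th:universal}.
They describe the reach of the continuum architecture, and we do not claim that the trained models of~\cite{Ha26} use this mechanism.
We do not know whether padding can be avoided, or whether the upper bounds survive minimization on the data mesh.
When $\epsilon_\omega$ is trained, the best exponent of the convex model as $s\to\infty$ lies between $4d/(d+3)$ and $6d/(d+5)$, and its value remains open.

\end{document}
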